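# A Short Proof of the 'Triples with Order' Characterization of Markov Equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Greedy PAG Search [Claassen and Bucur, 2022] rests on the theorem that two maximal ancestral graphs (MAGs) are Markov equivalent exactly when they share their skeleton and their triples with order. We prove this from the definition of *m*-separation in five short lemmas, for all MAGs, without assuming any earlier equivalence criterion. We also give a short proof that the accompanying search operators are complete when both types are tried for new, undetermined triples. An example on five vertices shows that always defaulting to noncolliders does not suffice.

## 1 INTRODUCTION

Two directed acyclic graphs encode the same independencies exactly when they have the same skeleton and unshielded colliders. For MAGs, which allow latent confounders and selection bias [Richardson and Spirtes, 2002], some shielded colliders matter too. These have been described through discriminating paths [Spirtes and Richardson, 1997], minimal collider paths [Zhao et al., 2005], and colliders with order [Ali et al., 2009].

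Claassen and Bucur [2022] replaced the paths by a recursion on four vertices at a time. Their characterization (Corollary 3) yields a fast equivalence test and operators for moving between classes (Theorem 1). Here and below, numbering and comments refer to the submitted version of their paper. They prove the characterization by reduction to Theorem 3.7 of Ali et al., where the difficulty lies. The criterion of Hu and Evans [2020] is likewise reduced to that of Spirtes and Richardson.

**Towards a direct proof**

The classical argument selects a connecting path in one graph and shows that the same path connects in the other. It has two laborious parts. Circular dependence among the discriminating subpaths must be excluded, and the directed paths from colliders to the conditioning set must be shown to survive. In the recent extension by Yao and Mooij [2025], sufficiency occupies Lemmas 13–24, and these two parts are Lemmas 15–18 and 22–23.

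We need neither part. The first is replaced by an induction that cuts a collider path at a vertex with no child on it. The second disappears because we carry over only the collider segments of a walk. To reassemble them in the other graph, it is enough that each junction has a tail there on some edge to a vertex of the walk.

Our intermediate condition, 'same links', is a variant of the criterion of Zhao et al. [2005], which Meek and Sadeghi [2026] extend to a larger family of graphs using walks. The contribution here is the short route to the characterization.

Section 2 fixes notation, Section 3 develops the characterization, and Section 4 treats the operators. Appendix A gives two examples and Appendix B contains the proofs.

## 2 NOTATION AND TERMINOLOGY

All graphs have the same finite vertex set $V$, no loops, and at most one edge (→, ↔ or —) between two vertices. Each end of an edge carries a *mark*, either a tail or an arrowhead, and ∗ stands for either. Every vertex is its own ancestor.

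A graph is *ancestral* if $u \mathrel{*\!\!\to} v$ implies that $v$ is not an ancestor of $u$, and no vertex has both an arrowhead and an undirected edge. Thus, at a vertex with an arrowhead, every tail begins a directed edge. We often use the following fact [Ali et al., 2009, Lemma 2.2].

**(F)** *If $u \mathrel{*\!\!\to} v \to w$, then $u\ne w$. If moreover $u,w$ are adjacent, then $u\to w$ or $v\leftrightarrow u\leftrightarrow w$.*

Indeed, the two edges differ at $v$, so $u\neq w$. A tail at $w$ on $uw$ would make $v$ an ancestor of $u$. Finally, $u\leftrightarrow w$ excludes $u\to v$.

A *walk* may repeat vertices and a *path* may not. An interior position of a walk is a *collider* if both its edges have arrowheads there, and a *noncollider* otherwise. This is its *type*. A *collider walk* has no noncolliders; a single edge is one. A *triple* is a path $\langle a,b,c\rangle$, identified with its reverse. It is *unshielded* if $a,c$ are nonadjacent.

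Distinct vertices $x,y\notin Z$ are *m-connected* given $Z$ if some path between them has all its noncolliders outside $Z$ and all its colliders among the ancestors of $Z$. Otherwise $Z$ *separates* them. A *MAG* is an ancestral graph in which every nonadjacent pair can be separated. Graphs with the same separations are *Markov equivalent*.

## 3 CHARACTERIZING MARKOV EQUIVALENCE

### 3.1 TRIPLES WITH ORDER

We recall Definitions 2 and 3 of Claassen and Bucur.

**Definition 1** *Unshielded triples have order 0. A triple without lower order has order $i\geq1$ if the following rule produces it from triples of order less than $i$.*

**(R)** *A collider $\langle q,a,b\rangle$ and a noncollider $\langle q,a,c\rangle$, with $b,c$ adjacent, produce $\langle a,b,c\rangle$.*

*The MEC $\mathcal M(\mathcal G)=\langle\mathcal S,\mathfrak C,\mathfrak D\rangle$ consists of the skeleton, the colliders with order, and the noncolliders with order.*

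### 3.2 FROM PATHS TO WALKS

Given $Z$, an interior position is *open* if it is a collider in $Z$ or a noncollider outside $Z$. A walk is open if all its interior positions are. The next lemma is standard [Shachter, 1998, Richardson and Spirtes, 2002], but we include its proof.

**Lemma 1** *For distinct $x,y\notin Z$ in an ancestral graph, the following are equivalent:*

- *(a) $x$ and $y$ are m-connected given $Z$;*
- *(b) there is an open walk from $x$ to $y$;*
- *(c) there is a walk from $x$ to $y$ whose noncolliders are outside $Z$ and whose colliders are ancestors of $Z\cup\{x,y\}$.*

An open walk from $x$ to $y$ is *minimal* if no proper subsequence is an open walk from $x$ to $y$. Minimal collider walks are defined likewise. The next lemma adapts a classical observation on shortest connecting paths; see [Yao and Mooij, 2025, Proposition 3].

**Lemma 2** *Let $a,b,c$ be consecutive on a minimal open walk $\pi$ in an ancestral graph, with $a,c$ adjacent. Suppose that $b$ is a noncollider there, or that $\pi$ is a collider walk. After reversing $\pi$ and exchanging $a,c$ if necessary, this triple ends a segment*
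$$\langle q_0,q_1,\dots,q_p=a,b,c\rangle,\qquad p\ge1,$$
*in which $q_1,\dots,q_p$ are colliders and parents of $c$, while $q_0$ is distinct from and nonadjacent to $c$.*

### 3.3 FROM EQUIVALENCE TO MEC AND BACK

Rule (R) can be read as inserting $b$ between $a$ and $c$ on a walk. If the walk was blocked only at $a$, it can now be blocked only at $b$. This local form of the argument of Ali et al. [2009, Lemma 3.9] gives necessity.

**Lemma 3** *Markov equivalent MAGs have the same MEC.*

For the converse we use an intermediate notion.

**Definition 2** *Distinct vertices $x,y\notin Q$ are* linked through $Q$ *if some collider walk between them has its interior in $Q$. Two graphs have the* same links *if this relation agrees for all $x,y,Q$.*

Taking $Q=\emptyset$ shows that such graphs share their skeleton.

**Lemma 4** *In a MAG, every triple on a minimal collider walk between distinct vertices has order. Hence MAGs with the same skeleton and the same colliders with order have the same links.*

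The last step bypasses any junction of a walk that has no suitable tail in the other graph. It is related in spirit to invisible edges [Zhang, 2008] and removable vertices [Akbari et al., 2021].

**Lemma 5** *Ancestral graphs with the same links are Markov equivalent.*

Lemmas 3–5 form a cycle of implications, which proves the characterization.

**Theorem 1** *Two MAGs $\mathcal G,\mathcal H$ are Markov equivalent if and only if $\mathcal M(\mathcal G)=\mathcal M(\mathcal H)$. Agreement of $\mathcal S$ and $\mathfrak C$ already suffices.*

## 4 MOVING BETWEEN CLASSES

### 4.1 THE OPERATORS

The operators of Claassen and Bucur act on the *core PAG*. This is the skeleton with circle marks everywhere, except that it displays:

- both arrowheads of every unshielded collider;
- the mark at $b$ on $bc$, for every triple $\langle a,b,c\rangle$ produced by (R) in that orientation.

By (F), the latter mark is an arrowhead exactly when the triple is a collider.

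*AddEdge* inserts an edge with two circles, and *DeleteEdge* removes an edge. *MakeCollider* and *MakeNoncollider* alter marks at the middle vertex of a triple. The lists are then rebuilt by Definition 1, with types read from the displayed marks. Claassen and Bucur offer two ways to treat a triple whose type is not displayed, which we make precise as follows.

- In *branching mode*, a triple from the old lists keeps its type, and both types are tried for a new one.
- In *default mode*, the triple becomes a noncollider.

*Validation* retains exactly those candidates that are MECs of MAGs and differ from the starting MEC. We use only this specification of the check.

### 4.2 COMPLETENESS

As is familiar from DAG search, one can travel through the empty graph. The only issue is to preserve maximality on the way.

**Lemma 6** *Deleting a directed or undirected edge from a MAG leaves a MAG.*

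**Theorem 2** *In branching mode the validated operators are sound and complete: every move leads to a different equivalence class, and $\mathcal M(\mathcal H)$ can be reached from $\mathcal M(\mathcal G)$ for all MAGs $\mathcal G,\mathcal H$. AddEdge and DeleteEdge suffice, with at most $|E(\mathcal G)|+|E(\mathcal H)|$ moves.*

From the empty graph, where the search starts, this bound is optimal. For other starting points it differs from the bound in Corollary 5 of Claassen and Bucur, which we do not reprove. Their completeness argument uses default mode. As defined above, that mode is incomplete (Appendix A).

## 5 CONCLUSION

The characterization by triples with order follows from two elementary lemmas on walks and three short implications. Completeness of the branching operators needs one further lemma, on edge deletion. We have not examined whether default mode becomes complete if additional orientation rules are applied before the default.

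## A REMARKS ON THE DEFINITIONS

Neither example is used in the proofs.

**Rule (R) produces more triples than discriminating paths do.** Take a chordless bidirected cycle on $q_1,q_2,q_3,q_4$, and add $x\to q_1$ and $q_i\to c$ for all $i$. In this MAG, starting from $\langle x,q_1,c\rangle$, rule (R) runs around the cycle and produces the noncollider $\langle q_4,q_1,c\rangle$. A discriminating path for it would have to start at $x$, and so visit $q_1$ twice. The two families identified in Lemma 2 of Claassen and Bucur can therefore differ. Our proof works with (R) throughout.

**Default mode is incomplete.** Let $\mathcal G^*$ have the edges
$$a\leftarrow x\to b,\qquad a\leftrightarrow c\leftrightarrow d\leftrightarrow b,\qquad a\to d,\qquad b\to c.$$
It is a MAG, since the nonadjacent pairs $ab,xc,xd$ are separated by $\{x\},\{b\},\{a\}$ respectively. Its triples with order are:

| order | colliders | noncolliders |
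|---|---|---|
| 0 | $xac,\ xbd,\ acb,\ adb$ | $xad,\ xbc,\ axb$ |
| 1 | $acd,\ bdc$ | |

Let $\mathcal F$ be the set of MECs that agree with this one except possibly in the type of $axb$. Suppose a default move takes $\mathcal M(\mathcal H)$ into $\mathcal F$. The edited core PAG must then display all ten arrowheads of $\mathcal G^*$. Every edge carries one, so the move is not AddEdge.

In a core PAG, a displayed mark at $s$ on $st$ requires $t$ to have a non-neighbour. This follows by induction along (R). Its noncollider premise is unshielded or was produced with the same last vertex, because the reverse orientation would put a tail where the collider premise has an arrowhead. Restoring $ab$, $xc$ or $xd$ leaves $a$, $c$ or $d$, respectively, without a non-neighbour. So the move is not DeleteEdge.

The move therefore alters marks at a single vertex $w$, and by symmetry we may assume $w\notin\{b,d\}$. In $\mathcal H$, then, $xbd$, $adb$ and $bdc$ are colliders and $xbc$ is not. If $w\ne a$, likewise $xac$ is a collider and $xad$ is not. If $w=a$, the core PAG of $\mathcal H$ displays the arrowhead at $c$ on $cd$. As $b$ is not a parent of $d$, this can come only from (R) applied to the collider $xac$ and the noncollider $xad$, so the same conclusion holds.

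Now (F) forces $\mathcal H$ to have the marks of $\mathcal G^*$ at $a,b,c,d$. Hence $\mathcal M(\mathcal H)\in\mathcal F$, and $\mathcal F$ cannot be entered from outside.

## B PROOFS

**Proof of Lemma 1 (paths and walks).** Clearly (a) implies (c).

Assume (c). From a collider $v\notin Z$, take a shortest directed path to $Z\cup\{x,y\}$. If it ends in $Z$, insert this path and its reverse at $v$. If it ends at $x$ or $y$, substitute it for the part of the walk between $v$ and that end. Either change preserves (c) and reduces the number of colliders outside $Z$. Repeating gives (b).

Assume (b). Take a shortest walk from $x$ to $y$ whose noncolliders are outside $Z$ and whose colliders are ancestors of $Z$. Neither endpoint recurs. If another vertex $v$ occurs twice, delete the part between the two occurrences. If $v$ is now a noncollider, one of the old occurrences was too, so $v\notin Z$. If it is a collider, the old walk entered the first occurrence by an arrowhead. It then followed zero or more directed edges to a collider, which it met before returning to $v$ because there are no directed cycles. So $v$ is an ancestor of $Z$. Both cases contradict the choice of walk, which is therefore a path. ∎

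**Proof of Lemma 2 (failed shortcuts).** By minimality, omitting $b$ changes the type at $a$ or at $c$, say at $a$. Then $a$ is entered by an arrowhead, and its marks on $ab$ and $ac$ differ. If $a\to b$, then $a$ is a noncollider, so by hypothesis $b$ is too. This gives $a\to b\to c\mathrel{*\!\!\to}a$, which is impossible. Hence $b\mathrel{*\!\!\to}a\to c$, and $b\mathrel{*\!\!\to}c$ by (F).

A jump to $c$ along any edge with an arrowhead at $c$ therefore preserves the type at $c$. So every parent of $c$ that occurs before $b$ is a collider there, since otherwise the jump would give a shorter open walk. In particular, the first vertex of $\pi$ is not a parent of $c$.

Let $q_0$ be the last vertex before $a$ that is not a parent of $c$, and let $q_1,\dots,q_p=a$ follow it. Then $q_0\mathrel{*\!\!\to}q_1\to c$, so $q_0\ne c$. If $q_0,c$ were adjacent, (F) would give $q_1\leftrightarrow q_0\leftrightarrow c$. Jumping from $q_0$ to $c$ would then change no type, contradicting minimality. ∎

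**Proof of Lemma 3 (equivalence gives equal MECs).** Let $\mathcal G,\mathcal H$ be equivalent MAGs. Their skeletons agree, since the adjacent pairs are the inseparable ones.

A *witness* for a triple is a set $Z$ and a walk between two vertices separated by $Z$, such that the triple is centred at one position and all other interior positions are open in both graphs. By Lemma 1, the remaining position is open in neither graph. Thus, in both graphs, the triple is a noncollider exactly when its middle vertex lies in $Z$.

We show by induction that every triple with order in $\mathcal G$ has a witness. For an unshielded triple, take the triple itself and any set separating its ends.

Now let (R) produce $\langle a,b,c\rangle$ from $\langle q,a,b\rangle$ and $\langle q,a,c\rangle$. By induction, these two triples have the same types in $\mathcal H$ as in $\mathcal G$. So both graphs contain $b\mathrel{*\!\!\to}a\to c$ and, by (F), $b\mathrel{*\!\!\to}c$. A witness for the noncollider $\langle q,a,c\rangle$ has $a\in Z$. Insert $b$ between $a$ and $c$. In both graphs, $a$ becomes a collider in $Z$, and $c$ still receives an arrowhead. This is a witness for $\langle a,b,c\rangle$.

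Every triple with order in $\mathcal G$ thus has the same type in $\mathcal H$. The recursion of Definition 1 therefore runs identically in the two graphs. ∎

**Proof of Lemma 4 (equal MECs give equal links).** Let $\pi=\langle v_0,\dots,v_n\rangle$ be a minimal collider walk. It is a path, because repetitions can be cut out. It is also a minimal open walk given its interior. We use induction on $n$, with nothing to prove for $n=1$.

For $n\ge2$ the endpoints are nonadjacent, hence separable. By Lemma 1(c), some interior vertex is not an ancestor of either endpoint. Passing to children on $\pi$ for as long as possible, we find an interior vertex $v_k$ with no child on $\pi$. As $v_k$ is a collider, all edges between it and vertices of $\pi$ have arrowheads at $v_k$.

Both $\langle v_0,\dots,v_k\rangle$ and $\langle v_k,\dots,v_n\rangle$ are therefore minimal, since shortening either would shorten $\pi$. By induction, every triple on $\pi$ not centred at $v_k$ has order.

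If the triple centred at $v_k$ is unshielded, we are done. Otherwise, by Lemma 2, it ends a segment $\langle q_0,\dots,q_p,q_{p+1},c\rangle$ with $q_{p+1}=v_k$. The triple $\langle q_0,q_1,c\rangle$ is unshielded. For $i=1,\dots,p$ in turn, apply (R) to the collider $\langle q_{i-1},q_i,q_{i+1}\rangle$ and the noncollider $\langle q_{i-1},q_i,c\rangle$. This shows that $\langle q_i,q_{i+1},c\rangle$ has order, and $i=p$ gives the required triple.

Finally, any link is realized by a minimal collider walk. That walk is also a collider walk in every MAG with the same skeleton and the same colliders with order. ∎

**Proof of Lemma 5 (equal links give equivalence).** Let $x,y$ be *m*-connected given $Z$ in $\mathcal G$. Take a minimal open walk $\pi$ between them, with vertex set $W$. By symmetry, it suffices to connect $x,y$ in $\mathcal H$.

*Claim. In $\mathcal H$, every $b\in W\setminus(Z\cup\{x,y\})$ has a tail on some edge to a vertex of $W$.*

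Suppose $b$ has none, and let $a,b,c$ be consecutive on $\pi$. Since $b\notin Z$, it is a noncollider there in $\mathcal G$.

First, $a\neq c$. Otherwise, replacing $a,b,a$ by $a$ would leave an open walk in $\mathcal G$. This is clear at an end of $\pi$. In the interior, if $a\in Z$, both outer edges have arrowheads at $a$. If $a\notin Z$, both have tails at $a$, because $b\to a$ or $b - a$.

Now $\langle a,b,c\rangle$ is a collider in $\mathcal H$, so $a,c$ are linked through $\{b\}$ in both graphs. As the triple is a noncollider in $\mathcal G$, they are adjacent. Take the segment given by Lemma 2, and put $Q=\{q_1,\dots,q_p\}\subseteq Z$. Applying (F) to $b\mathrel{*\!\!\to}a\to c$ gives $b\to c$. So in $\mathcal G$ all of $Q\cup\{b\}$ are parents of $c$, and this set contains neither $q_0$ nor $c$.

The vertices $q_0,b$ are linked through $Q$ in $\mathcal G$, hence in $\mathcal H$. Appending the edge $bc$ in $\mathcal H$ makes $b$ a collider, by our supposition. So $q_0,c$ are linked through $Q\cup\{b\}$ in $\mathcal H$, hence in $\mathcal G$. But a parent of $c$ cannot be a collider immediately before $c$. The link in $\mathcal G$ must be a single edge, although $q_0,c$ are nonadjacent. This proves the claim.

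In $\mathcal H$, a vertex of $W$ with an arrowhead therefore lies in $Z\cup\{x,y\}$ or has a child in $W$. That child again has an arrowhead. By acyclicity, every such vertex is an ancestor of $Z\cup\{x,y\}$ in $\mathcal H$.

Cut $\pi$ at its noncolliders, and discard any piece whose ends coincide. The ends of each remaining piece are linked through $Z$, so we may replace it by a collider walk of $\mathcal H$ with interior in $Z$. The junctions lie in $W\setminus Z$, and those that become colliders are ancestors of $Z\cup\{x,y\}$. The resulting walk satisfies Lemma 1(c) in $\mathcal H$. ∎

This completes the proof of Theorem 1.

**Proof of Lemma 6 (deleting an edge).** Let $e=ab$ have a tail at $a$. The graph $\mathcal G-e$ is ancestral. Its open walks are open in $\mathcal G$, so it remains only to separate $a,b$.

We use the anterior sets of Richardson and Spirtes [2002]. Let $A$ consist of $b$ and all vertices from which $b$ can be reached in $\mathcal G$ by leaving each vertex through a tail. Then $a\in A$. Put $Z=A\setminus\{a,b\}$, and suppose $\mathcal G-e$ has an open walk from $a$ to $b$. We may assume that neither endpoint recurs.

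From any noncollider, follow the walk in the direction of a tail. Each further noncollider is entered by an arrowhead or an undirected edge, so it too is left through a tail. We eventually reach a collider or an endpoint, which lies in $A$. The original noncollider then lies in $Z$, which is impossible.

So the walk is a collider walk with nonempty interior. Its last interior vertex $q$ lies in $A$ and satisfies $b\mathrel{*\!\!\to}q$. Since $q$ has an arrowhead, its route to $b$ through tails is directed. This contradicts ancestrality. ∎

**Proof of Theorem 2 (soundness and completeness).** Soundness follows from validation and Lemma 3.

Suppose two MAGs differ only by the presence of one edge. Apply AddEdge or DeleteEdge, as appropriate, to the core PAG of either. Every displayed mark and every retained type agrees with the other MAG. Choose each undetermined type as in that MAG. The rebuilding then follows its recursion and returns its MEC, which passes validation.

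Now delete the directed and undirected edges of $\mathcal G$ one at a time, and then the bidirected ones. Every intermediate graph is a MAG, by Lemma 6 and because $\emptyset$ separates all nonadjacent pairs in a bidirected graph. Reversing the corresponding sequence for $\mathcal H$ gives a route of $|E(\mathcal G)|+|E(\mathcal H)|$ moves. ∎
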